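# The Exact Worst-Case Rate of the Tuned Heavy-ball Algorithm with Constraints and Nonsmooth Terms

Claude

*Autonomous unpublished manuscript*

Abstract— **We study the proximal Heavy-ball algorithm for minimizing $f+g$, where $f$ is smooth and strongly convex with condition ratio $\kappa$ and $g$ is any closed proper convex function. The parameters are those that are optimal for unconstrained quadratics. For $g=0$, Badithela and Seiler located the boundary of global convergence at $\kappa=9+4\sqrt5$, and Pasechnyuk-Vilensky and Takáč later determined the exact worst-case rate over all dimensions. We prove that the boundary does not move when $g$ is added. Building on the latter classification, we then prove that the exact worst-case rate over all dimensions is also unchanged, for every $\kappa>1$. Finally, when $f$ is quadratic, we show that the algorithm converges for every $\kappa$ and every $g$, with the accelerated rate bound $((\sqrt\kappa-1)/(\sqrt\kappa+1))^{2/3}$.**

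## I. INTRODUCTION

This paper concerns the Heavy-ball algorithm [1] on problems with a convex constraint or a nonsmooth convex regularizer. Such a term is normally handled by a projection or proximal step after each update [2]. The step puts a second nonlinearity, of unbounded slope, into the feedback loop. We ask what it costs when the algorithm is tuned for quadratics.

The unconstrained case is well understood. Lessard, Recht and Packard [3] bounded the rate with integral quadratic constraints (IQCs) and found a limit cycle at $\kappa=25$. Badithela and Seiler [4] matched an analytical IQC certificate with a three-cycle at $\kappa_S:=9+4\sqrt5\approx17.94$. (This number is misprinted as $9+5\sqrt{14}$ in parts of [4].) Goujaud, Taylor and Dieuleveut [5] showed that no constant tuning accelerates on all smooth strongly convex functions. The closest work to ours is that of Pasechnyuk-Vilensky and Takáč [6], who found the exact dimension-uniform rate $\rho_{HB}(\kappa)$ of the tuned algorithm.

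Less is known with a proximal step. The step-size rule of [2] admits the tuned parameters only for $\kappa<4$. Lyapunov functions for given parameters can be sought numerically [7]. The construction in [8] preserves IQC rate bounds under constraints, but it designs the projection from the Lyapunov function.

We keep the ordinary proximal step and prove three results, each for an arbitrary closed proper convex $g$.

1. Global convergence for all $f$ and $g$ holds exactly when $\kappa<\kappa_S$, with a closed-form rate bound (Section III-A).
2. The dimension-uniform worst-case rate equals $\rho_{HB}(\kappa)$ for every $\kappa>1$ (Sections III-B and III-C). This is the main result. Its proof uses the classification in [6].
3. If $f$ is quadratic, the rate is at most $1-\frac{4}{3\sqrt\kappa}+O(1/\kappa)$, and convergence holds for all $\kappa$ (Section III-D). For comparison, the proximal triple momentum method has rate $1-1/\sqrt\kappa$ for general $f$ [9].

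The tools are weighted noncausal Zames–Falb multipliers [10], [11], [12] and the homotopy argument of Megretski and Rantzer [13]. The multipliers for $\nabla f$ come from [3] and [6]. The new step is to construct a multiplier for $\partial g$ that loses nothing in the rate.

## II. BACKGROUND

### A. Proximal Heavy-ball Algorithm

Let $0<m<L$ and $\kappa=L/m$. Let $S(m,L)$ denote the $m$-strongly convex functions on $\mathbb R^n$ with $L$-Lipschitz gradient. For $f\in S(m,L)$ and a closed proper convex $g$, the algorithm is

$$x_{k+1}=\operatorname{prox}_{\alpha g}\big(x_k-\alpha\nabla f(x_k)+\beta(x_k-x_{k-1})\big).\tag{1}$$

Throughout, the parameters are

$$\alpha=\frac4{(\sqrt L+\sqrt m)^2},\qquad \beta=r^2,\qquad r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Note that $\kappa<\kappa_S$ if and only if $r+r^2<1$.

Moving a linear term from $f$ to $g$ does not change (1). We may therefore assume that $f+g$ is minimized at $0$, that $\nabla f(0)=0$, and that $g\ge g(0)=0$. Put $\psi=\alpha g$ and

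$$\sigma(x)=\frac{(1+r^2)x-\alpha\nabla f(x)}{2r}.$$

Since $\alpha m=(1-r)^2$ and $\alpha L=(1+r)^2$, the map $\sigma$ is a 1-Lipschitz gradient with $\sigma(0)=0$. With $\sigma_k=\sigma(x_k)$, iteration (1) becomes

$$x_{k+1}+s_{k+1}+r^2x_{k-1}=2r\sigma_k,\qquad s_{k+1}\in\partial\psi(x_{k+1}).\tag{2}$$

The state is $\eta_k=(x_k,x_{k-1})$. We say that the algorithm *has rate $\rho$* if

$$\|\eta_k\|\le C\rho^k\|\eta_0\|\quad\text{for all }k\ge0,$$

with $C$ independent of $n$, $f$, $g$ and $\eta_0$. Values $\rho\ge1$ are allowed. Let $\rho_{prox}(\kappa)$ be the infimum of such $\rho$. Let $\rho_{HB}(\kappa)$ be the same infimum restricted to $g=0$ and $x_{-1}=x_0$. Then $\rho_{HB}\le\rho_{prox}$.

### B. Integral Quadratic Constraints

A real Laurent polynomial $M(z)=\sum_jM_jz^j$ acts on sequences by $(My)_k=\sum_jM_jy_{k+j}$. For a given $\rho>0$, write $\hat y_k=\rho^{-k}y_k$.

*Definition 1:* $M$ is *$\rho$-admissible* if $M_j\le0$ for all $j\ne0$, $M(\rho)\ge0$, and $M(1/\rho)\ge0$.

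The next lemma is a form of the weighted Zames–Falb IQC [11], [12].

*Lemma 1:* Let $M$ be $\rho$-admissible, and consider a trajectory of (2) for which $\hat\eta$ is square summable. Let $(\xi_k,y_k)$ be either $(x_k-\sigma_k,\,x_k+\sigma_k)$ or $(s_k,x_k)$. If $\ell>|j|$ whenever $M_j\neq0$, then

$$\sum_{k\ge\ell}\langle\hat\xi_k,(M\hat y)_k\rangle\ge-C\|\eta_0\|^2,$$

where $C$ depends only on $M,\rho,r,\ell$.

*Proof:* In both cases there are numbers $F_k$, $k\ge1$, such that

$$0\le F_k\le\langle\xi_k,y_k\rangle,\qquad\langle\xi_k,y_j-y_k\rangle\le F_j-F_k.\tag{3}$$

For the second pair take $F_k=\psi(x_k)$. For the first, $\xi_k=\nabla f_1(x_k)$, where $f_1$ is convex, has a 2-Lipschitz gradient, and has minimum $f_1(0)=0$. Take $F_k=2f_1(x_k)-\|\xi_k\|^2/2$. Then (3) follows from the standard inequality

$$f_1(x')\ge f_1(x)+\langle\nabla f_1(x),x'-x\rangle+\tfrac14\|\nabla f_1(x')-\nabla f_1(x)\|^2 .$$

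By (3), the signs of the $M_j$, and $M(1/\rho)\ge0$,

$$\langle\hat\xi_k,(M\hat y)_k\rangle\ge\sum_jM_j\rho^{j}\,\rho^{-2(k+j)}F_{k+j}.$$

Summing the right side gives $M(\rho)\sum_{k\ge1}\rho^{-2k}F_k\ge0$, up to a fixed number of initial terms. These terms are $O(\|\eta_0\|^2)$ because $\sigma$ and $\operatorname{prox}_\psi$ are nonexpansive and fix $0$. ■

### C. Frequency-Domain Condition for Convergence

For $\rho>r$ and $z=e^{i\theta}$, set

$$q=\frac r\rho,\quad u=\frac{1-q^2}{2q},\quad c=\cos\theta,\quad A=(1+q/z)^2,\quad B=(1-q/z)^2 .$$

Then $A\bar B=4q^2(u-i\sin\theta)^2$. Hence $\operatorname{Re}(MA\bar B)=4q^2\Phi[M]$, where

$$\Phi[M]=(c^2+u^2-1)\operatorname{Re}M+2u\sin\theta\operatorname{Im}M.\tag{4}$$

This is a polynomial in $c$.

*Theorem 1:* Let $\rho>r$, and let $M$ and $N$ be $\rho$-admissible. Suppose that on the unit circle $\operatorname{Re}M>0$ and

$$|N-MA-\bar MB|^2<16q^2\operatorname{Re}M\cdot\Phi[M].\tag{5}$$

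Then the algorithm has rate $\rho$.

*Proof:* Suppose first that $\hat\eta$ is square summable. By (2),

$$2q(\hat x+\hat\sigma)=z(A\hat x+\hat s),\qquad 2q(\hat x-\hat\sigma)=-z(B\hat x+\hat s).$$

Apply Lemma 1 with $4q^2M$ to the first pair and with $N$ to the second, and add. Extend $\hat x$ and $\hat s$ by zero to $k\le0$. By Parseval's identity, and up to initial terms, the integral of

$$4q^2\Phi[M]\,|x|^2+\operatorname{Re}M\,|s|^2+\operatorname{Re}\big[s^*(MA+\bar MB-N)x\big]$$

is at most $C\|\eta_0\|^2$. Here $x$ and $s$ denote the Fourier transforms. By (5) this form is uniformly positive definite, so

$$\sum_{k\ge0}\|\hat\eta_k\|^2\le C_0\|\eta_0\|^2,\tag{6}$$

where $C_0$ depends only on $M,N,\rho,r$.

It remains to prove square summability. For $t\in[0,1]$, replace $\sigma$ by $t\sigma$ and $\operatorname{prox}_\psi$ by $(1-t)I+t\operatorname{prox}_\psi$. Convex combinations of proximal maps are proximal maps [14], so each of these systems has the form (2). At $t=0$ all scaled trajectories are square summable, since $q<1$.

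Suppose this holds at some $t$. Applying (6) from each starting time gives $(k+1)\|\hat\eta_k\|^2\le C_0^2\|\eta_0\|^2$. Fix $k\ge16C_0^2$, so that $\|\hat\eta_k\|\le\|\eta_0\|/4$. Changing $t$ by $\epsilon$ changes $\hat\eta_k$ by at most $C_1|\epsilon|\|\eta_0\|$, with $C_1$ depending only on $k,\rho,r$. For $|\epsilon|\le1/(4C_1)$, the scaled state therefore at least halves every $k$ steps. Finitely many such changes reach $t=1$, where (6) gives the claim. ■

### D. Heavy-ball Convergence Rate Without the Proximal Step

For $\rho\ne1$, let $w=\rho/(1+\rho^2)\in(0,1/2)$. Call a Laurent polynomial $X$ *$w$-convex* if

$$X_j\le w(X_{j-1}+X_{j+1})\qquad\text{for all }j\ne0.\tag{7}$$

In that case $(1-wz-w/z)X$ is $\rho$-admissible, because the first factor vanishes at $\rho^{\pm1}$. Define

$$K_0=1+wz,\qquad K_1=z(w+z),\qquad K_2=z^3(1+wz).$$

Let $w_0=(\sqrt3-1)/2\approx0.3660$, and let $w_1\approx0.4839$ be the real root of $w(1-w)^2=4(1-2w)$.

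*Proposition 1 ([6], Section 2):* The function $\rho_{HB}$ is continuous and strictly increasing, and $\rho_{HB}(\kappa_S)=1$. For $\kappa\ge\kappa_S$, some trajectory with $g=0$ does not converge.

Now let $\kappa\ne\kappa_S$, $\rho=\rho_{HB}(\kappa)$ and $d=u-(1-w)$.

(a) We have $d\ge0$, with equality exactly when $w_0\le w\le w_1$.

(b) There are a $w$-convex polynomial $K=K_0+aK_1+eK_2$ with $a,e\ge0$, and a nonzero, finitely supported positive measure $\nu$ on $(-1,1)$, such that $\Phi[K]\ge0$ on $[-1,1]$ and $\Phi[K]=0$ on the support of $\nu$.

(c) If $w<w_0$, then $e=0$ and $a=w^2/(1-w^2)$.

(d) If $w>w_1$, then $\int\Phi[K_0]\,d\nu=\int\Phi[K_1]\,d\nu=0$.

These facts are contained in Theorems 2.2, 2.3 and 2.6, Proposition 2.7, Table 1, and Theorem 2.8 and its proof in [6]. In the notation there, $G=1/(2w)$, and our $\nu$ is the optimal spectrum weighted by $G-c$.

To translate, note that their dual certificate combines the lower lag 1 with the upper lags 2, 3 and 5 so that function values cancel. It is thus a multiplier with powers $-1,0,2,3,5$ that vanishes at $\rho^{\pm1}$. Dividing by $1-wz-w/z$ gives (b). Statement (c) says that 3 is the only active upper lag. Statement (d) holds because the lower lag 1 and the upper lags 2 and 3 have zero slack.

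## III. RESULTS

### A. Stability Boundary

*Theorem 2:* If $\kappa<\kappa_S$, then (1) has rate $\rho=\sqrt{r+r^2}<1$. Consequently, (1) converges for all $f\in S(m,L)$, all closed proper convex $g$ and all initial states if and only if $\kappa<\kappa_S$.

*Proof:* Take the weighted off-by-one multiplier $M=1-\rho/z$ of [3]. It is $\rho$-admissible and has positive real part. Let

$$\begin{aligned}N&=M(z)A(z)+M(1/z)B(z)\\&=2+2q\rho-\rho z-\rho(1+q^2)z^{-1}-2q(\rho-q)z^{-2}-\rho q^2z^{-3}.\end{aligned}$$

Since $\rho^2\ge r$, we have $q\le\rho$. Also $N(\rho^{\pm1})\ge0$, because $A$ and $B$ are squares. So $N$ is $\rho$-admissible, and the left side of (5) is zero.

Here $u=1/(2\rho)$, which gives

$$4\rho^2\Phi[M]=1-\rho c+4\rho^3c(1-c^2).$$

This is positive for $c\ge0$. For $c<0$ it exceeds $\rho[1-c+4c(1-c^2)]=\rho(1-c)(1+2c)^2\ge0$. Theorem 1 now applies. The converse is the known case $g=0$ in Proposition 1. ■

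### B. Exact Convergence Rate

*Theorem 3:* For every $\kappa>1$, $\rho_{prox}(\kappa)=\rho_{HB}(\kappa)$.

All the rate formulas of [6] for the tuned parameters therefore hold for (1). For example, if $2.66\le\kappa\le7.73$ or $\kappa\ge71.15$, then $\rho_{prox}$ is the positive root of

$$(\rho^2-r^2)(1+\rho^2)=2r\rho(1-\rho+\rho^2).$$

The choice $N=MA+\bar MB$ used above is in general not admissible when $M$ is an optimal multiplier. It must be corrected, and the correction must vanish wherever $\Phi[M]$ does. The next lemma shows that this can always be done.

*Lemma 2:* Let $\kappa\ne\kappa_S$ and $\rho=\rho_{HB}(\kappa)$. Then $1/2\le u\le1$. Moreover, there are $w$-convex $K$ and $X$, with the coefficients of $K$ in $[0,1]$, such that on the unit circle $R:=\operatorname{Re}K\ge1/2$, $\Phi:=\Phi[K]\ge0$, and

$$|X-X_0|\le0.99\cdot4q\sqrt{R\Phi},\qquad X_0:=KA+\bar KB.\tag{8}$$

*Proof of Theorem 3:* Fix $\kappa$. Apply Lemma 2 at a ratio $\kappa^+>\kappa$ with $\kappa^+\ne\kappa_S$. Keep the resulting $\rho=\rho_{HB}(\kappa^+)$, $K$ and $X$. Use tildes for quantities computed from them with $\kappa$ in place of $\kappa^+$. Then $\epsilon:=\tilde u-u>0$, and as $\kappa^+\downarrow\kappa$ we have $\tilde q/q\to1$ and $\epsilon\to0$.

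By (4), $\Phi$ is convex in $u$ and

$$u\,\partial_u\Phi=\Phi+(u^2+\sin^2\theta)R\ge u^2R.$$

Hence $\tilde\Phi\ge\Phi+\epsilon/4$. Also $|\tilde X_0-X_0|\le C\epsilon$ for an absolute constant $C$. With (8), this gives

$$|X-\tilde X_0|\le(3.96q+C'\sqrt\epsilon)\sqrt{R\tilde\Phi}<4\tilde q\sqrt{R\tilde\Phi}$$

for $\kappa^+$ close enough to $\kappa$.

Multiply $K$ and $X$ by $1-wz-w/z=1-2wc>0$. The resulting multipliers satisfy Theorem 1 at $\kappa$, so $\rho_{prox}(\kappa)\le\rho_{HB}(\kappa^+)$. Let $\kappa^+\downarrow\kappa$ and use the continuity of $\rho_{HB}$. ■

### C. Construction of the Second Multiplier

This section proves Lemma 2. We remove the most negative powers of $X_0$ by dividing by a polynomial that carries the zeros of $\Phi$. Decimal bounds are rounded outward.

Write $K=\sum_ja_jz^j$, $X_0=\sum_j\mu_jz^j$, $X=\sum_j\mu_j'z^j$ and $\Phi=\sum_j\varphi_jc^j$. Then

$$\begin{aligned}
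\mu_j&=a_j+2qa_{j+1}+q^2a_{j+2}\quad(j\ge1), &\mu_0&=2a_0+2qa_1+q^2a_2,\\
\mu_{-1}&=(1+q^2)a_1, &\mu_{-2}&=a_2-2qa_1+2q^2a_0,\\
\mu_{-j}&=a_j-2qa_{j-1}+q^2a_{j-2}\quad(j\ge3).
\end{aligned}\tag{9}$$

For $j\ge2$, $X_0$ inherits (7) from $K$. In every case below, $\mu'_j=0$ for $j\le-3$. Also, either $\mu_j'=\mu_j$ for all $j\ge2$, or $\mu'_j=0$ for all $j\ge3$. So $X$ is $w$-convex provided that

$$0\le\mu'_{\pm2}\le w\mu'_{\pm1},\qquad\mu'_{\pm1}\le w\mu'_0.\tag{10}$$

We need three elementary facts. The first is Fejér's summation identity,

$$2R=a_0+\sum_{j\ge1}(a_{j-1}-2a_j+a_{j+1})\,|1+z+\dots+z^{j-1}|^2.\tag{11}$$

Second, put $v=1-w$ and $\tau=c+w$, and let $\Phi^0$ denote (4) evaluated at $u=v$. If $K$ has degree two, $a_1\ge2a_2\ge0$ and $R\ge0$, then

$$\Phi[K]=\Phi^0[K]+d\Lambda,\qquad\Lambda=(u+v)R+2(1-c^2)(a_1+2a_2c)\ge2vR.\tag{12}$$

With $a_*=w/(2+w)$ and $K_*=K_0+a_*K_1$, expansion gives

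$$\begin{aligned}
\Phi^0[K_0]&=\tau(wc^2+v^2c-w),\\
\Phi^0[K_1]&=\tau D,&D&=(1-c^2)(4-3w-2c)+v^2c,\\
\Phi^0[K_*]&=2a_*\tau^2E,&E&=c^2-vc+1/w-2.
\end{aligned}\tag{13}$$

Third, $q=\sqrt{1+u^2}-u$ is convex and decreasing in $u$, and $q+u/2\ge\sqrt3/2$. Since $u=v+d\ge v$, this and the chord bounds give

$$q\ge0.366+\frac{w-d}2,\qquad q\le\begin{cases}0.415+0.372w,&w\le w_0,\\0.3681+w/2,&w\ge w_0.\end{cases}\tag{14}$$

**Case 1: $w<w_0$.** Rescale the polynomial of Proposition 1(c) to $K=1-w^2+wz+w^2z^2$. Then $R\ge R_0:=7/8-2w^2>0.6$, and $\Phi$ has a double zero $c_1\in(-1,1)$.

Put $\chi=1-2w-2w^2>0$. By (13), $\Phi^0[K]=\tau Y$, where

$$Y=2w^2c^3+w(1-4w+2w^2)(c^2-1)+(\chi+w^2)c.$$

We have $Y(-w)=-2wv\chi$. Since $|1-4w+2w^2|\le v$, we also have $Y'\ge\chi+w^2-v^2/6\ge5\chi/6$. At $c=c_1$, (12) therefore gives

$$0\ge-2wv\chi\tau+\tfrac56\chi\tau^2+1.2vd.$$

It follows that $c_1\ge-w$ and $d\le w^2v\chi<0.02$. In particular, $u\le1$ and $q>0.41$.

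Next, $\varphi_4=2w^2$, $\varphi_3=w(1-4uw)$ and $\varphi_2\ge1-2w-4w^3+2w^4-2wd$. Here $0\le1-4uw\le(1-2w)^2$. The quotient $T=\Phi/(c-c_1)^2$ satisfies

$$\begin{aligned}T&=\varphi_2+\varphi_3(c+2c_1)+\varphi_4\big((c+c_1)^2+2c_1^2\big)\ge\varphi_2-\frac{3\varphi_3^2}{8\varphi_4}\\&\ge T_0:=0.985-2w-4w^3+2w^4-\tfrac3{16}(1-2w)^4.\end{aligned}$$

Both $R_0$ and $T_0$ are positive and concave on $[0,w_0]$, and hence so is $\sqrt{R_0T_0}$. Its endpoint values exceed $0.83$ and $0.235$. Therefore

$$0.99\sqrt{RT}\ge0.67-1.2w.\tag{15}$$

The bound $T_0$ also applies to $\Phi''/2$, so $\Phi$ is convex. Since $\Phi'(0)=w(4uw+u^2-1)\ge w^2(2-3w)>0$, we get $p:=-2c_1\in[0,2w]$.

Define

$$X=X_0-2q(z+p+z^{-1})(W_1z^{-1}+W_2z^{-2}+W_3z^{-3}),$$

$$W_3=\frac{qw^2}2,\qquad W_2=w\Big(\frac{q(1-pw)}2-w\Big),\qquad W_1=\frac{q(1-2w^2)-w+(w-p)W_2}{1-pw}.$$

By (9), $\mu'_{-4}=\mu'_{-3}=0$ and $\mu'_{-2}=w\mu'_{-1}$.

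Let $\omega=w/(1-2w^2)$. On this interval, $\max(w,2w-1/4)\le\omega\le\min(q,1/2)$, where $\omega\le q$ follows from (14). Consequently,

$$W_3\le0.101w,\qquad|W_2|\le0.22w,\qquad-0.11w\le W_1\le q-\omega+0.11w\le0.415-w/2.$$

Thus $\sum|W_j|\le q-\omega+0.431w\le0.67-1.2w$. Since $z+p+z^{-1}=2(c-c_1)$, (15) proves (8).

For (10), note that $\mu'_{-1}=(1+q^2)w-2q(pW_1+W_2)$ and $pW_1+W_2\in[-0.31w,1.05w]$. Hence $0\le\mu'_{-1}\le1.65w$. Moreover,

$$\mu_0'\ge2-0.83q+w(3q-2w)\ge1.65,\qquad\mu_1'=w+2qw^2,\qquad\mu_2'=w^2.$$

So (10) holds.

**The construction for $w\ge w_0$.** In the two remaining cases $a_0=1$, and we will find $c_1,c_2$ and $T>0$ such that $\Phi\ge(c-c_1)^2(c-c_2)^2T$. Put $p_1=-2(c_1+c_2)$, $p_2=2+4c_1c_2$ and

$$X=X_0-(z^2+p_1z+p_2+p_1z^{-1}+z^{-2})\sum_{j=0}^4W_jz^{-j}.$$

The factor in parentheses equals $4(c-c_1)(c-c_2)$. So (8) holds if

$$\sum_j|W_j|\le0.99\,q\sqrt{RT}.\tag{16}$$

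The coefficient $W_0$ is chosen in each case. The others cancel the powers $z^{-6},\dots,z^{-3}$:

$$\begin{aligned}W_4&=\mu_{-6},&W_2&=\mu_{-4}-p_1W_3-p_2W_4,\\W_3&=\mu_{-5}-p_1W_4,&W_1&=\mu_{-3}-p_1W_2-p_2W_3-p_1W_4.\end{aligned}\tag{17}$$

The two delicate quantities in (10) are

$$\mu'_{-2}=\mu_{-2}-W_0-p_1W_1-p_2W_2-p_1W_3-W_4,\tag{18}$$

$$\begin{aligned}w\mu'_{-1}-\mu'_{-2}={}&w\mu_{-1}-\mu_{-2}+(1-wp_1)W_0+(p_1-wp_2)W_1\\&+(p_2-wp_1)W_2+(p_1-w)W_3+W_4.\end{aligned}\tag{19}$$

Writing $a=a_2$, we have $\mu_{-1}=(1+q^2)w(1+a)$ and $\mu_{-2}=2q(q-w)+a(1-2qw)$.

**Case 2: $w_0\le w\le w_1$.** Here $d=0$. Take $K=K_*$, which is $w$-convex because $w\ge w_0$. Since $w\le w_1$, we have $E\ge(c-v/2)^2$. By (13) we may take $c_1=-w$, $c_2=v/2$ and $T=2a$, where $a=a_*$. The ranges are

$$a\in[0.154,0.195],\quad q\in[0.549,0.611],\quad p_1=3w-1\in[0.09,0.46],\quad p_2\in[1.5,1.54].$$

Also $R\ge1-a-a(1+w)^2/2\ge0.59$.

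Choose $W_0=0.09$. By (14) and (17), $W_3=W_4=0$ and

$$W_2=q^2a\in[0.046,0.073],\qquad W_1=-qa\big(2-q(3-w)\big)\in[-0.067,-0.039].$$

The left side of (16) is at most $0.23$, and the right side exceeds $0.231$.

By (14), $2q(q-w)\in[0.150,0.205]$. Hence $\mu_{-2}\in[0.21,0.33]$, while $w\mu_{-1}\ge0.2$. Expression (18) is at least $0.21-0.09-0.113>0$. Since $p_1-wp_2\le-0.27$, expression (19) is at least

$$0.2-0.33+0.069+0.010+0.058>0.$$

Finally, $\mu_0'>2.2$, $\mu'_{\pm1}<2w$, $\mu'_1>0.37$ and $\mu_2'=a-0.09\in[0,0.105]$. So (10) holds.

**Case 3: $w>w_1$.** Here $d>0$ and $\delta:=1/2-w\in(0,0.017)$. Take $K$ and $\nu$ from Proposition 1. We do not use formulas for $a$ and $e$. We bound them by locating the zeros of $\Phi$.

*Step 1: two zeros.* Let $K_+=K_0+\frac{16}{15}a_*K_1$. By (11), $K_*$ and $K_+$ have real part at least $1/2$. By Proposition 1(d), $\Phi[K_*]$ and $\Phi[K_+]$ have zero integral against $\nu$.

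Thus $\nu$ has an atom $c_2$ with $\Phi[K_*](c_2)\le0$. By (12) and (13), $E(c_2)<0$. Now $E(0)>0$, $E(w)=(1-2w)(1/w-w)>0$, and the vertex of $E$ lies in $(0,w)$. Hence $0<c_2<w$.

Next, $\Phi^0[K_+]=2a_*\tau(\tau E+D/30)$. We have $D>0$ on $[-w,1]$. On $[0,w]$,

$$-30\tau E\le30c(1/4-c^2)<(1-c^2)(5/2-2c)\le D.$$

So $\Phi[K_+]>0$ on $[-w,1]$. Since this interval contains $c_2$, there is another atom $c_1<-w$ with $\Phi[K_+](c_1)<0$.

On $[-1,-w]$ we have $E\ge w$. The function $D$ increases there, so $D\le2v(2+w)<2.6$. For $c\le-0.65$ we have $|\tau|E>0.11>2.6/30$. Hence $c_1>-0.65$. For $K_+$, (12) now gives $\Lambda(c_1)>0.84$ and

$$d\Lambda(c_1)<\frac{2a_*(2.6/30)^2}{4w}<0.0016.$$

We conclude that

$$d<0.002,\qquad0<p_1<1.3,\qquad0.7<p_2<2.$$

Both $c_1$ and $c_2$ are interior zeros of $\Phi\ge0$. Therefore $\Phi=(c-c_1)^2(c-c_2)^2T$ for a polynomial $T$ that is nonnegative on $[-1,1]$.

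*Step 2: bounds on $a$ and $e$.* Put $b=1-u^2$. From (4),

$$\begin{aligned}
\varphi_0&=a(b+2uw)-(b-2uw)-e(wb+2u),\\
\varphi_1&=a(4u-wb)-wb+e(3b-8uw),\\
\varphi_3&=w-(4u-w)a+e(24uw-4b-3),\\
\varphi_4&=2a-8e(w+u+wb),\qquad\varphi_5=4e(1-4uw),\qquad\varphi_6=8we.
\end{aligned}$$

Comparing coefficients in the factorization gives

$$T=\varphi_4+\varphi_5(c-p_1)+\varphi_6\big[(c-p_1/2)^2+2(c_1^2+c_1c_2+c_2^2)\big],\tag{20}$$

$$\varphi_3=p_1T(p_1/2)-(c_1^2+c_2^2)\varphi_5-p_1c_1c_2\varphi_6.\tag{21}$$

Substituting $w=1/2-\delta$ and $u=1/2+\delta+d$ yields

$$b+2uw\le\tfrac54,\qquad b-2uw\ge0.2459-\delta,\qquad wb+2u\ge\tfrac{11}8,$$

$$wb\le\tfrac38-1.2\delta,\qquad b\ge0.7306,\qquad|1-4uw|\le0.004.$$

In particular, $|\varphi_5|\le0.016e$. The inequality $\varphi_0=\Phi(0)\ge0$ gives

$$a\ge0.1967-0.8\delta+1.1e\ge0.183+1.1e.\tag{22}$$

On the other hand, $T(0)\ge0$ and $T'(0)\le\varphi_5$, so

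$$\varphi_1=p_1c_1c_2T(0)+(c_1c_2)^2T'(0)\le0.002e.$$

This implies $a(13/8+5.2\delta)+0.18e\le3/8-1.2\delta$. Using $a>0.18$, we obtain

$$a\le0.2308-1.3\delta-0.11e.\tag{23}$$

Together, (22) and (23) give $1.21e+0.5\delta\le0.0341$, and so $e<0.0282$.

Since $c_1^2+c_1c_2+c_2^2\ge3w^2/4$, equation (20) now yields

$$T\ge2a-9.71e\ge0.3934-1.6\delta-7.51e\ge0.284-3.64e.\tag{24}$$

By (21) and (22), $p_1T(p_1/2)\le\varphi_3+0.011e\le0.205-1.53e$. With (24), this improves the bound on $p_1$ to $p_1\le0.9$.

All second differences in (11) are nonnegative, because $K$ is $w$-convex with nonnegative coefficients. Those with $j=2,3$ exceed $0.15$ by (22) and (23). Since $|1+z|^2+|1+z+z^2|^2\ge3/4$, we get $R\ge0.55$.

*Step 3: the division.* By (14), $q\in[0.606,0.6181]$, $2q-w\in[0.73,0.737]$ and $q^2w\ge0.189-0.69\delta$. Also $q^2\le0.382$, since $u\ge1/2$. Then (9), (22) and (23) give the following bounds.

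| Coefficient | Lower bound | Upper bound |
|---|---|---|
| $\mu_{-6}=q^2we$ | $0.17e$ | $0.2e$ |
| $\mu_{-5}=-q(2w-q)e$ | $-0.24e$ | $-0.21e$ |
| $\mu_{-4}=q^2a-(2q-w)e$ | $0.057$ | $0.089-0.77e$ |
| $\mu_{-3}=e+q^2w-q(2-qw)a$ | $-0.055+1.1e$ | $0.004$ |
| $\mu_{-2}$ | $0.208$ | $0.253$ |
| $\mu_{-1}$ | $0.78$ | $0.851$ |

Choose $W_0=0$. By (17),

$$0.17e\le W_4\le0.2e,\qquad-0.42e\le W_3\le-0.21e,$$

$$0\le W_2\le0.089-0.5e,\qquad-0.136+1.5e\le W_1\le0.03.$$

Therefore

$$\sum_j|W_j|\le0.225-1.38e\le0.99\cdot0.606\sqrt{0.55\,(0.284-3.64e)}.$$

The last inequality holds at $e=0$ and at $e=0.0282$, and hence between them by concavity. This proves (16).

Expression (18) is at least $0.208-0.027-0.178+0.8e>0$. Since $p_1-wp_2\in[-1,0.57]$, expression (19) is at least $0.376-0.253-0.078-0.006>0$. Finally,

$$\mu_0'>2.5,\qquad\mu'_{\pm1}<1.2,\qquad\mu_1'>0.75,\qquad0\le\mu_2'<0.28.$$

So (10) holds, and the proof of Lemma 2 is complete. ■

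### D. Quadratic Objectives with a Convex Term

The barrier $\kappa_S$ disappears when $f$ is quadratic, however nonsmooth $g$ may be. This case includes strongly convex quadratic programs and strongly convex least squares with an $\ell_1$ penalty.

*Theorem 4:* For every $\kappa>1$, algorithm (1) has rate $\rho=r^{2/3}$ on the class of quadratic $f\in S(m,L)$ and closed proper convex $g$.

*Proof:* Now $2r\sigma(x)=Hx$, where $H$ is symmetric and $\|H\|^2\le4r^2=4\rho^3$. For $k\ge2$, convexity and (3) give

$$\langle s_{k+1},x_{k+1}-\rho^4x_{k-1}\rangle\ge\psi(x_{k+1})-\rho^4\psi(x_{k-1}).\tag{25}$$

Put $\epsilon=\rho(1-\rho)/2$ and

$$\begin{aligned}V_k={}&\psi(x_k)+\rho^2\psi(x_{k-1})+(1-\epsilon)\|x_k\|^2\\&-\tfrac{1+\rho^2}2\langle Hx_k,x_{k-1}\rangle+\rho^2(\rho^3+\epsilon)\|x_{k-1}\|^2.\end{aligned}$$

Substituting $s_{k+1}=Hx_k-x_{k+1}-\rho^3x_{k-1}$ and expanding shows that (25) is equivalent to

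$$\begin{aligned}\rho^2V_k-V_{k+1}\ge{}&\epsilon\Big\|x_{k+1}-\frac{1+\rho}{2\rho}Hx_k+\rho^2x_{k-1}\Big\|^2\\&+(1-\rho)\Big[\rho^2(1+\rho^2)\|x_k\|^2-\frac{(1+\rho)^2}{8\rho}\|Hx_k\|^2\Big].\end{aligned}$$

The bracket is at least $\frac12\rho^2(1-\rho)^2\|x_k\|^2$. Hence $V_{k+1}\le\rho^2V_k$.

The quadratic part of $V_k$ is positive definite, uniformly in $H$, because

$$4(1-\epsilon)\rho^2(\rho^3+\epsilon)-\rho^3(1+\rho^2)^2=\rho^3(1-\rho)^2(1-\rho+\rho^2)>0.$$

Finally, $\psi\ge0$, and (3) gives $V_2\le C\|\eta_0\|^2$. The rate follows. ■

The rate $r^{2/3}=\beta^{1/3}$ is a discrete counterpart of the decay bound for the Heavy-ball differential equation in [15]. We do not claim that it is exact.

## IV. CONCLUSIONS

We analyzed the quadratically tuned Heavy-ball algorithm with an arbitrary convex term handled by a proximal step. The stability boundary remains $9+4\sqrt5$. Moreover, the dimension-uniform worst-case rate is the same as without the convex term at every condition ratio. When the smooth part is quadratic, the algorithm converges globally at an accelerated rate. It remains to find the exact rate in that case, and to determine for which other tunings the proximal step leaves the worst-case rate unchanged.

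## REFERENCES

[1] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Computational Mathematics and Mathematical Physics*, vol. 4, no. 5, pp. 1–17, 1964.

[2] P. Ochs, Y. Chen, T. Brox, and T. Pock, "iPiano: Inertial proximal algorithm for nonconvex optimization," *SIAM Journal on Imaging Sciences*, vol. 7, no. 2, pp. 1388–1419, 2014.

[3] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, no. 1, pp. 57–95, 2016.

[4] A. Badithela and P. Seiler, "Analysis of the Heavy-ball algorithm using integral quadratic constraints," in *American Control Conference*, 2019, pp. 4081–4085.

[5] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[6] D. Pasechnyuk-Vilensky and M. Takáč, "Two answers on heavy-ball dynamics," arXiv:2610.09912, 2026.

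[7] M. Upadhyaya, S. Banert, A. B. Taylor, and P. Giselsson, "Automated tight Lyapunov analysis for first-order methods," arXiv:2302.06713, 2023.

[8] M. Li, I. Lestas, and M. Nagahara, "First-order projected algorithms with the same linear convergence rate bounds as their unconstrained counterparts," arXiv:2503.13965, 2025.

[9] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor, "An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit," arXiv:2605.22929, 2026.

[10] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, no. 1, pp. 89–108, 1968.

[11] R. Freeman, "Noncausal Zames–Falb multipliers for tighter estimates of exponential convergence rates," in *American Control Conference*, 2018, pp. 2984–2989.

[12] S. Michalowsky, C. Scherer, and C. Ebenbauer, "Robust and structure exploiting optimization algorithms: An integral quadratic constraint approach," arXiv:1905.00279, 2019.

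[13] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Transactions on Automatic Control*, vol. 42, no. 6, pp. 819–830, 1997.

[14] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bulletin de la Société Mathématique de France*, vol. 93, pp. 273–299, 1965.

[15] J.-F. Aujol, C. Dossal, and A. Rondepierre, "Convergence rates of the heavy ball method for quasi-strongly convex optimization," *SIAM Journal on Optimization*, vol. 32, no. 3, 2022.
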